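# Infinite-Horizon Stability of Lipschitz Controllers for Gaussian Process Dynamics Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) dynamics model describes one unknown transition function. Stability analyses commonly replace it by a Markov chain that draws a new model error at every step. We show that, without this replacement, infinite-horizon analysis cannot be fully automated. We consider noise-free discrete-time systems with as many inputs as states, and the probability that the state remains in a compact target region forever. For every GP with a smooth mean, a squared exponential or Matérn ($\nu>1$) covariance and noisy training data, no algorithm approximates this probability for all Lipschitz policies, even in dimension one. In dimension at least two, with small uncertainty around the plant $f_0(x,u)=u$, one fixed Hölder continuous policy has an undecidable stability region. This holds even if the probability is promised to be below 1% or above 99%, and for $C^\infty$ policies the same promise problem is PSPACE-hard. Both undecidability results extend to continuously differentiable policies if the GP is conditioned on one suitable exact gradient observation. The proofs rest on a memoryless controller that cancels every sufficiently small $C^{1,\alpha}$ model error to arbitrary precision at known times.

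**Keywords:** Stability, Learning Control, Gaussian Process, Undecidability, Renormalization

## 1. Introduction

A controller learned from data should come with a guarantee. Vinogradska et al. (2017) proposed an automated tool that takes a policy and a GP dynamics model and returns a stability region. For the full GP distribution, they obtained finite-horizon guarantees by numerical quadrature. They also proved convergence to a unique limiting distribution for stationary zero-mean priors. Their analysis treats successive GP predictions as conditionally independent, so that the closed loop is a Markov chain.

The uncertainty of a GP, however, concerns a single function. The system makes the same error whenever it returns to the same state and action, and nearly the same error nearby. The question posed by the model is therefore whether the closed loop is stable for a function that is drawn once and then iterated. One would like a tool that answers it for an infinite time horizon.

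There is reason to hope for such a tool. Stability of exactly known nonlinear systems is undecidable, but the classical proofs on compact state spaces store a Turing tape in the digits of the state. Noise erases these digits and makes the long-term behavior computable. Model uncertainty might be expected to do the same.

In this paper, we show that it does not. We construct a static state feedback that cancels an unknown model error to arbitrary precision, provided the error is small in $C^{1,\alpha}$. The controller has no memory and does not estimate the error. It can run any Turing machine in a compact region, correctly for an open set of plants at once.

For noise-free systems with $D$ states and $D$ inputs, this has three consequences.

1. For $D\ge2$ and small uncertainty around the plant $f_0(x,u)=u$, one fixed Hölder continuous policy has an undecidable stability region (Theorem 10). No sound procedure certifies all initial states whose success probability is at least 99%. This holds even if soundness only means never certifying a state whose success probability is at most 1%.
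2. For $D\ge1$ and any GP with a smooth mean, a squared exponential or Matérn ($\nu>1$) covariance and noisy training data, the success probability of Lipschitz policies cannot be approximated by an algorithm (Theorem 11). Here the uncertainty need not be small.
3. In the setting of the first result, the problem is PSPACE-hard for $C^\infty$ policies (Theorem 12).

The policies in the first two results are smooth except at one point. They can be made continuously differentiable everywhere if the GP is conditioned on a vanishing state Jacobian at one specified input. Without that conditioning, we do not prove undecidability for differentiable policies.

The paper is organized as follows. We first review related work and state the problem. Section 2 provides background. Section 3 constructs the controller and analyzes it for a fixed model error. Section 4 treats the full GP distribution, and Section 5 concludes.

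### 1.1 Related Work

Hewing et al. (2020), Beckers and Hirche (2020) and Ridderbusch et al. (2022) study the difference between sampled GP dynamics and the Markov approximation. Berkenkamp et al. (2017) and Lederer et al. (2019) combine uniform error bounds with Lyapunov arguments. This yields sufficient conditions for stability of the unknown system. Our results show that no algorithmically checkable sufficient condition can be complete for the policies considered here.

Undecidability for exactly known systems was shown by Moore (1990) and Koiran et al. (1994). Blondel et al. (2001) treat stability of piecewise affine systems. We use the standard encoding of stacks by real numbers from this literature; see also Siegelmann and Sontag (1995). Graça et al. (2008) give simulations that tolerate perturbations, but these use an unbounded state space.

On compact state spaces, perturbations have been a source of positive results. Safety that survives arbitrary small disturbances at every step can be certified (Fränzle, 1999; Asarin and Bouajjani, 2001). Independent noise reduces analog computers to finite automata (Maass and Orponen, 1998) and makes invariant measures computable (Braverman et al., 2012, 2015). In these works the perturbation may change at every step. To our knowledge, undecidability of a compact closed loop has not previously been shown to persist under all small, time-invariant, smooth perturbations of the plant.

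Two ideas in our construction come from quantum control. The first is to cancel an unknown systematic error by averaging over a finite group (Viola et al., 1999; Zanardi, 1999). The second is to nest such cycles (Khodjasteh and Lidar, 2005). In that setting, the system is linear and an external clock drives the cycle. Our system is nonlinear, and its only clock is the perturbed state itself. We analyze it through rescaled return maps, as in the renormalization theory of Feigenbaum (1978).

### 1.2 Problem Statement

We consider the closed loop

$$x^{(t+1)}=f\big(x^{(t)},\pi(x^{(t)})\big),\qquad t=0,1,\dots \tag{1}$$

with a policy $\pi\colon\mathbb R^D\to\mathbb R^D$. The plant $f\colon\mathbb R^D\times\mathbb R^D\to\mathbb R^D$ is drawn once from a GP. There is no process or measurement noise, and the policy is applied exactly.

Let $B_r$ be the closed ball of radius $r$ around the origin. The target region is $Q=B_{1/2}$. We ask whether an algorithm can determine the *success probability*

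$$S(\pi,x)=P\{x^{(t)}\in Q\text{ for all }t\ge0\},\qquad x^{(0)}=x.$$

A policy is given by a formula, or by a program that evaluates it to any requested accuracy.

## 2. Preliminaries

We need one property of GP models and a standard encoding of machines.

### 2.1 Gaussian Process Models

Fix $\alpha\in(0,1)$. For a map $h$ on a compact convex set, let $[h]$ be the $\alpha$-Hölder constant of its Jacobian $\nabla h$. The $C^{1,\alpha}$ norm is

$$\|h\|=\sup|h|+\sup|\nabla h|+[h].$$

Let $f_0(x,u)=u$. We write $\mathcal F_\varepsilon$ for the set of plants with $\|f-f_0\|\le\varepsilon$ on $B_2\times B_2$.

We call a GP model *standard* if its prior has independent outputs, each with a $C^2$ mean and a squared exponential or Matérn covariance with $\nu>1$. Each output may have its own positive signal variance and lengthscales. The prior may be conditioned on finitely many observations with nondegenerate Gaussian noise.

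**Lemma 1** *For every standard GP there is an $\alpha\in(0,1)$ such that its samples are almost surely locally $C^{1,\alpha}$ and $P\{f\in\mathcal F_\varepsilon\}>0$ for all $\varepsilon>0$. This remains true after conditioning on $\nabla_xf(0,u_*)=0$ for a given $u_*\in B_1$.*

**Proof** By Kolmogorov's continuity criterion, prior samples are locally $C^{1,\alpha'}$ for some $\alpha'\in(0,1)$. Take $\alpha<\alpha'$. The prior is then a Gaussian measure on the closure of the smooth maps in $C^{1,\alpha}(B_2\times B_2)$, which is a separable Banach space. Its support is the mean plus the closure of the reproducing kernel Hilbert space (Bogachev, 1998, Theorem 3.6.1).

The spectral densities are positive and continuous. Hence this Hilbert space contains the restrictions of all maps with smooth, compactly supported Fourier transform. These are dense, so $f_0$ is in the support. The posterior has a positive density with respect to the prior and therefore has the same support.

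The process conditioned on the gradient has the law of $f-R(\nabla_xf(0,u_*))$, where $R$ is the linear map from $\mathbb R^{D\times D}$ to $C^{1,\alpha}$ given by Gaussian regression. This transformation of $f$ is continuous and fixes $f_0$. ■

### 2.2 Two-Stack Machines

A two-stack machine has finitely many states, some of them final, and two stacks over the alphabet $\{1,2\}$. Each step is determined by the state and by the top symbol, or emptiness, of each stack. A step changes the state and pushes to, pops from or keeps each stack. Empty stacks are never popped. The input is initially on the first stack.

These machines simulate Turing machines with linear overhead in space. In particular, there is a machine whose set of non-halting inputs is not recursively enumerable.

Put $y=(3/4,0,\dots,0)$ and $z=-y$. Let $Y$ and $Z$ be the closed balls of radius $1/8$ around $y$ and $z$. Both lie in the annulus $\mathcal A=\{1/2<|x|<1\}$.

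Let $D\ge2$. For a given machine, choose a rational $\rho>0$ and a rational point $z_m$ for each state $m$, such that the cubes $z_m+[-\rho,\rho]^D$ are disjoint subsets of $Z$. Encode a stack by $\langle\emptyset\rangle=0$ and $\langle bw\rangle=(b+\langle w\rangle)/4$, where $b$ is the top symbol. The point $z_m+\rho\xi$ *represents* the configuration $(m,w_1,w_2)$ *with defect* $\Delta$ if

$$|\xi_i-\langle w_i\rangle|\le\Delta\,4^{-|w_i|}\quad(i=1,2),\qquad|\xi_i|\le\Delta\quad(i>2).$$

If both stacks have length at most $\ell$, moving the point by a vector $e$ increases the defect by at most

$$4^\ell|e|/\rho. \tag{2}$$

**Lemma 2** *There are finitely many disjoint closed boxes in $Z$, each belonging to a machine state, and a map $\tau$ that is affine with rational coefficients on each box of a non-final state, with the following property. A point representing a configuration with defect $\Delta\le1/30$ lies in a box of its state. If the state is not final, $\tau$ maps the point to one representing the next configuration with defect $\Delta$.*

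**Proof** The number $\langle w\rangle$ lies in $\{0\}$, $[1/4,5/12]$ or $[1/2,2/3]$, according to whether $w$ is empty or has top symbol 1 or 2. These sets remain disjoint when enlarged by $1/30$. Their products in the first two coordinates, with $[-1/30,1/30]$ in the others, define the boxes.

On each box, $\tau$ moves to the cube of the next state and sets $\xi_i=0$ for $i>2$. It pushes $b$ by $\xi_i\mapsto(b+\xi_i)/4$ and pops $b$ by $\xi_i\mapsto4\xi_i-b$. Both operations preserve $4^{|w_i|}|\xi_i-\langle w_i\rangle|$. ■

## 3. Stability under a Fixed Model Error

This section is deterministic. We construct a policy that does not depend on $f$ and analyze it for all plants close to $f_0$.

### 3.1 Construction Sketch

When the state is near the origin, the controller encodes the desired next state in a small ball. It then moves this ball around a cycle of $q$ locations, ending near the origin. The location tells the controller which step of the cycle comes next. The ball is distorted differently at each location, in such a way that the affine part of the model error cancels to first order over the cycle. What remains is almost affine, because the ball is small.

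After magnification, one cycle therefore acts as one step of a new plant with an almost affine error. We apply the same construction to the new plant, and repeat. Each level cancels the affine error left by the previous one and flattens the rest.

Affine distortions would not suffice, since they cannot cancel an error that is a multiple of the identity. We use projective maps. For a local diffeomorphism $\gamma$ and a vector field $a$, write $\gamma^*a(x)=\nabla\gamma(x)^{-1}a(\gamma(x))$.

**Lemma 3** *There are a finite group $\Gamma$ of projective transformations of $\mathbb R^D$ with rational coefficients and a rational point $p$ with the following properties. The $2|\Gamma|$ points $\gamma(0),\gamma(p)$, $\gamma\in\Gamma$, are distinct and lie in $B_{1/4}$. For every affine vector field $a$, we have $\sum_{\gamma\in\Gamma}\gamma^*a=0$ wherever all $\gamma\in\Gamma$ are finite.*

**Proof** Let $\Gamma$ be the group of signed permutation matrices of size $D+1$, modulo $\pm I$, acting on homogeneous coordinates $[1:x]$. A matrix $M$ generates a projective flow with vector field $V_M$. This field is linear in $M$ and satisfies $V_I=0$ and $\gamma^*V_M=V_{\gamma^{-1}M\gamma}$. Every affine field is of the form $V_M$.

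Averaging $\gamma^{-1}M\gamma$ over sign changes removes the off-diagonal entries. Averaging over permutations equalizes the diagonal entries. The average is thus a multiple of $I$, which proves the identity.

Consider the points $[1:2:\dots:D+1]$ and $[1:D+2:\dots:2D+1]$. Each has nonzero coordinates with distinct absolute values. Hence each orbit consists of $|\Gamma|$ distinct finite points. The two sets of absolute values are not proportional, so the orbits are disjoint. Finally, conjugate by a rational affine map that sends the first point to $0$ and both orbits into $B_{1/4}$. This preserves the class of affine fields. ■

For $D=1$, the group before conjugation is $\{x,-x,1/x,-1/x\}$.

Put $q=2|\Gamma|$. Let $\gamma_1,\dots,\gamma_{q/2}$ and $\gamma_{q/2+1},\dots,\gamma_q$ each list $\Gamma$, with $\gamma_1=\gamma_q=\mathrm{id}$. Choose a small rational scale $s>0$ and a gain $\kappa\in\{8,1,\tfrac12\}$, and put $\lambda=\kappa s$. Define the charts

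$$\psi_k(\xi)=\begin{cases}\gamma_k(p+\lambda\xi),&k\le q/2,\\ \gamma_k(s\xi),&k>q/2.\end{cases}$$

Thus $\psi_1(\xi)=p+\lambda\xi$ and $\psi_q(\xi)=s\xi$. For small $s$, the $\psi_k$ are diffeomorphisms near $B_4$, and the sets $\psi_k(B_4)$ are disjoint subsets of the interior of $Q$. Applying Lemma 3 to each half of the list gives

$$\sum_{k=1}^q\psi_k^*a=0\quad\text{on }B_4\text{ for every affine }a. \tag{3}$$

Let $u_*=p/(1-\lambda)\in B_1$ be the fixed point of $\psi_1$.

Let $\chi$ be a smooth cutoff that equals 1 on $B_2$ and vanishes outside $B_3$. All cutoffs in this paper are built from the usual exponential bump function, so they can be evaluated in polynomial time. The cycle is implemented by

$$E(x)=\chi(x/s)\,p+\sum_{k=1}^{q-1}\chi\big(\psi_k^{-1}(x)\big)\,\psi_{k+1}\big(\psi_k^{-1}(x)\big),$$

where the $k$-th summand is zero outside $\psi_k(B_3)$.

A *program* is a sequence $\omega_0,\omega_1,\dots$ taken from a finite set of smooth maps $\mathbb R^D\to\mathbb R^D$ supported in $\mathcal A$. Its policy is

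$$\pi(x)=\sum_{j\ge0}\lambda^j\,(E+\omega_j)(x/s^j). \tag{4}$$

This policy is smooth away from the origin. The $j$-th term has size $O(\lambda^j)$. Its Jacobian has size $O(\kappa^j)$ and is supported in the annulus $2s^{j+1}\le|x|\le s^j$. These annuli are disjoint, which gives the regularity listed in Table 1. The table also defines a rate $\theta$ and the *admissible* plants for each gain.

| Gain $\kappa$ | Regularity of $\pi$ | Rate $\theta$ | Admissible plants |
|---|---|---|---|
| $8$ | Hölder with exponent $\log\lambda/\log s$ | $1/8$ | $f\in\mathcal F_\varepsilon$ |
| $1$ | Lipschitz | $1$ | $f\in\mathcal F_\varepsilon$ |
| $1/2$ | $C^1$ | $1/8$ | $f\in\mathcal F_\varepsilon$ with $\nabla_xf(0,u_*)=0$ |

Table 1: The three versions of the controller. The Hölder exponent tends to 1 as $s\to0$.

### 3.2 Correctness of the Construction

In this subsection, $C$ denotes constants that depend only on $D$ and $\alpha$. Constants $K$ may also depend on $s$ and $\kappa$.

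We use the product estimate $\|h_1h_2\|\le C\|h_1\|\|h_2\|$ and three estimates for compositions. If $h$ is defined on $B_3$ and $\|J-\mathrm{id}\|\le\eta\le1/3$ on $B_2$, then

$$\|h\circ J\|\le C\|h\|,\qquad[h\circ J]\le2[h]+\eta\|h\|,\qquad\|h\circ J-h\|\le C\eta\|h\|_{C^3}. \tag{5}$$

The first two follow from the chain rule. The third follows by integrating $\nabla h$ along the segment from $\xi$ to $J(\xi)$.

We write plants in the form

$$\Phi(x,u)=P\big(u+d(x,u)\big),\qquad d(0,\cdot)=0, \tag{6}$$

with $P$ defined on $B_2$ and $d$ on $B_2\times B_1$. The next lemma shows that one cycle turns such a plant into another one.

**Lemma 4** *Let $s$ be sufficiently small. There is an $\eta_0>0$ such that the following holds whenever $\eta:=\|P-\mathrm{id}\|+\|d\|\le\eta_0$. For $(x,u)\in B_2\times B_1$, define*

$$x_1=\Phi\big(sx,\psi_1(u)\big),\qquad x_{k+1}=\Phi\big(x_k,\psi_{k+1}(\psi_k^{-1}(x_k))\big),\quad1\le k<q.$$

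*Then $x_k\in\psi_k(B_2)$ for all $k$, and $x_q=s\widetilde P(u+\widetilde d(x,u))$. Here*

$$\widetilde d(x,u)=\lambda^{-1}d\big(sx,\psi_1(u)\big), \tag{7}$$

*and $\widetilde P$ is a map on $B_2$ with*

$$[\widetilde P]\le Cs^\alpha[P]+K(\|d\|+\eta^2), \tag{8}$$

$$\|\widetilde P-\mathrm{id}\|\le K\big([P]+\|d\|+\eta^2\big). \tag{9}$$

**Proof** For small $\eta$, the maps

$$G_k=\psi_k^{-1}\circ P\circ\psi_k,\qquad H_k(\xi)=\psi_k^{-1}\Big(\psi_k(\xi)+d\big(\psi_{k-1}(\xi),\psi_k(\xi)\big)\Big)$$

are defined on $B_3$, for $k\ge1$ and $k\ge2$ respectively. Taylor's formula for the smooth map $\psi_k^{-1}$ and the product estimate give

$$\|G_k-\mathrm{id}-\psi_k^*(P-\mathrm{id})\|\le K\eta^2,\qquad\|H_k-\mathrm{id}\|\le K\|d\|. \tag{10}$$

Define

$$\widetilde P=G_q\circ H_q\circ\dots\circ G_2\circ H_2\circ G_1.$$

By (5) and (10), every partial composition is defined on $B_2$ and is within $K\eta$ of the identity in norm.

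Put $\xi_k=\psi_k^{-1}(x_k)$. Since $\psi_1$ is affine, $\xi_1=G_1(u+\widetilde d(x,u))$. For $k\ge2$, we have $\xi_k=G_k(H_k(\xi_{k-1}))$. Thus $|\xi_k-u|\le K\eta\le1$, so $\xi_k\in B_2$. The formula for $x_q=s\xi_q$ follows.

To prove the estimates, write $P-\mathrm{id}=a+h$, where $a$ is the first-order Taylor polynomial at $0$. Then $\|h\|\le C[P]$ and $\|\psi_k^*a\|_{C^3}\le K\eta$.

Each chart has the form $\psi_k(\xi)=\gamma_k(b+\mu\xi)$ with $b\in\{0,p\}$ and $\mu\le8s$. Hence

$$\psi_k^*h(\xi)=\mu^{-1}(\gamma_k^*h)(b+\mu\xi).$$

We have $\|\gamma_k^*h\|\le C[P]$ on a ball around $b$ that does not depend on $s$. The rescaling multiplies the Hölder constant of the Jacobian by $\mu^\alpha$. Therefore

$$\|\psi_k^*h\|\le K[P],\qquad[\psi_k^*h]\le Cs^\alpha[P]. \tag{11}$$

Let $J_k$ be the composition of the factors of $\widetilde P$ that act before $G_k$. Adding the displacements of all factors and using (5) and (10), we obtain

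$$\widetilde P-\mathrm{id}=\sum_k(\psi_k^*a)\circ J_k+\sum_k(\psi_k^*h)\circ J_k+r,\qquad\|r\|\le K(\|d\|+\eta^2).$$

By the third estimate in (5), the first sum differs from $\sum_k\psi_k^*a$ by at most $K\eta^2$ in norm. The latter sum vanishes by (3). By (5) and (11), the second sum has norm at most $K[P]$, and the Hölder constant of its Jacobian is at most $Cs^\alpha[P]+K\eta^2$. This proves (8) and (9). ■

Note that the affine part of the error enters (8) and (9) only quadratically. The large constant in (9) therefore does not accumulate when the lemma is iterated.

From now on, fix $s$ so small that $Cs^\alpha\le1/16$ in (8) and $2(8s)^\alpha\le1/8$.

**Lemma 5** *There is a constant $K_*$ such that the following holds for all sufficiently small $\varepsilon$ and all admissible $f$. On $B_2\times B_1$, the plant $\Phi_0=f$ has the form (6), and Lemma 4 can be iterated indefinitely. The resulting plants $\Phi_j(x,u)=P_j(u+d_j(x,u))$ satisfy*

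$$|\Phi_j(x,u)-u|\le K_*\varepsilon\theta^j\qquad\text{for all }j\ge0,\ (x,u)\in B_2\times B_1.$$

**Proof** Put $P_0=f(0,\cdot)$. For small $\varepsilon$, this map has an inverse on $B_{3/2}$ with $\|P_0^{-1}-\mathrm{id}\|\le C\varepsilon$. Put $d_0(x,u)=P_0^{-1}(f(x,u))-u$. Then (6) holds and $\|d_0\|\le C\varepsilon$.

The recursion (7) does not involve $P$. It gives

$$d_j(x,u)=\lambda^{-j}d_0\big(s^jx,\psi_1^j(u)\big),$$

where $\psi_1^j$ is the $j$-th iterate. The inner map fixes $(0,u_*)$ and is $(8s)^j$-Lipschitz. Differentiation produces a factor $\kappa^{-j}\le2^j$ in the $x$ variables and a factor 1 in the $u$ variables. Hence

$$[d_j]\le2^j(8s)^{\alpha j}[d_0]\le8^{-j}[d_0].$$

At $(0,u_*)$, both $d_j$ and $\nabla_ud_j$ vanish, while

$$\nabla_xd_j(0,u_*)=\kappa^{-j}\,\nabla P_0(u_*)^{-1}\,\nabla_xf(0,u_*).$$

In each row of Table 1, this matrix has norm at most $C\varepsilon\theta^j$. It follows that $\|d_j\|\le c\varepsilon\theta^j$ for a constant $c\ge1$.

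Let $K\ge1$ be valid in both (8) and (9). Set $A_1=4Kc/\theta$ and $A_2=K(A_1+2c)/\theta$. Take $\varepsilon$ so small that $(A_2+c)\varepsilon\le\eta_0$ and $(A_2+c)^2\varepsilon\le c$. We claim that

$$[P_j]\le A_1\varepsilon\theta^j,\qquad\|P_j-\mathrm{id}\|\le A_2\varepsilon\theta^j.$$

This holds for $j=0$. If it holds for $j$, then Lemma 4 applies with $\|d_j\|+\eta^2\le2c\varepsilon\theta^j$. Since $Cs^\alpha\le\theta/2$, we get

$$[P_{j+1}]\le(\theta A_1/2+2Kc)\,\varepsilon\theta^j=A_1\varepsilon\theta^{j+1},$$

$$\|P_{j+1}-\mathrm{id}\|\le K(A_1+2c)\,\varepsilon\theta^j=A_2\varepsilon\theta^{j+1}.$$

The lemma follows with $K_*=A_2+c$. ■

It remains to show that the single policy (4) runs all levels at once. Define the policy at level $j$ by

$$\Pi_j(x)=\sum_{i\ge0}\lambda^i(E+\omega_{j+i})(x/s^i).$$

Then $\Pi_0=\pi$, each $\Pi_j$ vanishes outside $B_1$, and $\Pi_j=E+\omega_j+\lambda\Pi_{j+1}(\cdot/s)$. By the disjointness of the sets $\psi_k(B_4)$ and $\mathcal A$,

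$$\Pi_j(sx)=\psi_1(\Pi_{j+1}(x))\ \text{ for }x\in B_2,\qquad\Pi_j=\psi_{k+1}\circ\psi_k^{-1}\ \text{ on }\psi_k(B_2),\ k<q, \tag{12}$$

and $\Pi_j=\omega_j$ on $\mathcal A$.

**Theorem 6** *Let $\varepsilon$ be sufficiently small, let $f$ be admissible, and let $\pi$ be the policy of any program. Suppose that the state of (1) is $s^jx$ at some time, where $x\in B_2$ and $\Pi_j(x)\in B_1$. Then $q^j$ steps later the state is $s^jx'$, where*

$$|x'-\Pi_j(x)|\le K_*\varepsilon\theta^j.$$

*All states strictly between these two times lie in $Q$.*

**Proof** We show by induction that $x'=\Phi_j(x,\Pi_j(x))$ and that the intermediate states lie in $Q$. The bound then follows from Lemma 5. For $j=0$, this is (1).

Suppose the state is $s^{j+1}x=s^j(sx)$, and put $u=\Pi_{j+1}(x)\in B_1$. By (12), $\Pi_j(sx)=\psi_1(u)\in B_1$. By the induction hypothesis, the state after $q^j$ steps is $s^jx_1$, with $x_1$ as in Lemma 4 for the plant $\Phi_j$.

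Since $x_k\in\psi_k(B_2)$, the second identity in (12) lets us apply the induction hypothesis $q-1$ more times. The system passes through $s^jx_2,\dots,s^jx_q$. All the points $s^jx_k$ lie in $Q$, and the last is $s^{j+1}\Phi_{j+1}(x,u)$. ■

For example, $\Pi_j(0)=u_*$ for all $j$. A trajectory starting at the origin therefore satisfies $|x^{(q^j)}|\le2s^j$ for all $j$ and every admissible plant. The model error in a single step is of order $\varepsilon$, yet it does not limit the precision of these returns.

### 3.3 Robust Simulation of Machines

An event at a small scale must be able to drive the state out of $Q$. For this purpose, we require

$$\omega_0=y\ \text{ on }Y,\qquad\omega_j=(y-p)/\lambda\ \text{ on }Y\quad(j\ge1). \tag{13}$$

**Lemma 7** *In the setting of Theorem 6, assume (13) and $K_*\varepsilon\le1/8$. If the state lies in $s^jY$ for some $j\ge0$, it eventually enters $Y$, stays there and converges to an exponentially stable equilibrium.*

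**Proof** Let the state be $s^jx$ with $x\in Y$ and $j\ge1$. By (12) and (13), $\Pi_{j-1}(sx)=y$. Theorem 6 at level $j-1$ shows that the state later lies in $s^{j-1}Y$. By induction, it reaches $Y$. There the closed loop is $x\mapsto f(x,y)$. This map sends $Y$ into itself and has Lipschitz constant at most $\varepsilon<1$. ■

We can now prove the main result of this section. The machine takes one step per level, so that the precision grows faster than the stacks.

**Theorem 8** *Let $D\ge2$, $\alpha\in(0,1)$ and $\kappa\in\{8,\frac12\}$. For every two-stack machine there are an $\varepsilon>0$, a policy (4) with $\omega_1=\omega_2=\cdots$, and a computable map from inputs $w$ to rational points $x_w\in Q$, such that for every admissible plant:*

1. *If the machine does not halt on $w$, the trajectory from $x_w$ stays in $Q$ forever.*
2. *If the machine halts on $w$, the trajectory from $x_w$ converges to an equilibrium in $Y$, outside $Q$.*

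**Proof** Impose (13). For $j\ge1$, let $\omega_j=s\tau$ on the boxes of non-final states and $\omega_j=y$ on the boxes of final states. These boxes and $Y$ are disjoint compact subsets of $\mathcal A$, so cutoffs give a smooth extension supported in $\mathcal A$. Choose $\varepsilon$ small enough for Theorem 6 and such that $K_*\varepsilon\le s\rho/120$.

Put $j_0=|w|+1$. Let $x_w$ be $s^{j_0}$ times the point representing the initial configuration with defect zero.

Suppose that the state is $s^jx$, where $x$ represents a non-final configuration with defect at most $1/30$ and stack lengths at most $j$. By Theorem 6, the system stays in $Q$ and reaches

$$s^{j+1}\big(\tau(x)+e_j\big),\qquad|e_j|\le K_*\varepsilon\,8^{-j}/s.$$

By Lemma 2 and (2), the point $\tau(x)+e_j$ represents the next configuration, whose stacks have length at most $j+1$. The defect has increased by at most $4^{j+1}|e_j|/\rho$. The sum of all such increases is at most

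$$\sum_{j\ge1}\frac{4^{j+1}\,8^{-j}K_*\varepsilon}{s\rho}=\frac{4K_*\varepsilon}{s\rho}\le\frac1{30}.$$

Hence the simulation is correct for as long as the machine runs. If it never halts, the state never leaves $Q$. If a final state is reached at level $j$, Theorem 6 takes the state into $s^jY$, and Lemma 7 applies. ■

## 4. Stochastic Stability of GP Dynamics

We now draw $f$ from a GP. We first specify what an analysis tool would have to do, and then treat three classes of instances.

### 4.1 Stability Notion

**Definition 9** *The* stability region *of a policy $\pi$ at confidence $b$ is $\{x:S(\pi,x)\ge b\}$. For $0\le a<b\le1$, an* $(a,b)$-certifier *for a family of instances $(\pi,x)$ is an algorithm that accepts every instance with $S(\pi,x)\ge b$ and accepts no instance with $S(\pi,x)\le a$. It may run forever on instances that it does not accept.*

This is a weak requirement. An algorithm that approximates $S$ to within $(b-a)/3$ yields a certifier. So does a search through any family of algorithmically checkable certificates, such as Lyapunov or barrier functions, provided that a certificate implies $S>a$ and exists whenever $S\ge b$.

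### 4.2 The Stability Region of a Single Controller

**Theorem 10** *Let $D\ge2$, let $g$ be a centered standard GP, and let $\delta\in(0,1/2)$ and $\beta\in(0,1)$. There are a $\beta$-Hölder policy $\pi$ of the form (4) with $\omega_1=\omega_2=\cdots$, a computable family of rational initial states $x_w$, and a $\sigma_0>0$ with the following property. For $f=f_0+\sigma g$ with $0<\sigma\le\sigma_0$, every $S(\pi,x_w)$ is at most $\delta$ or at least $1-\delta$, but the instances $(\pi,x_w)$ have no $(\delta,1-\delta)$-certifier. In particular, membership in the stability region is undecidable at every confidence in $(\delta,1-\delta]$.*

*If $g$ is conditioned on $\nabla_xg(0,u_*)=0$ for a suitable $u_*$, the policy can be chosen continuously differentiable.*

**Proof** Take $\alpha$ from Lemma 1 and $\kappa=8$, with $s$ so small that $\log\lambda/\log s\ge\beta$. Apply Theorem 8 to a machine whose non-halting inputs are not recursively enumerable.

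Since $\|g\|$ is almost surely finite, $P\{f\in\mathcal F_\varepsilon\}\ge1-\delta$ for all small $\sigma$. Thus $S(\pi,x_w)\ge1-\delta$ if the machine does not halt on $w$, and $S(\pi,x_w)\le\delta$ if it does. A certifier would accept exactly the non-halting inputs, which is impossible. For the last statement, use $\kappa=1/2$. ■

The theorem does not depend on our particular definition of success. For admissible plants, failing trajectories leave $Q$ permanently. The result therefore also holds if success means that $x^{(t)}\in Q$ for all large $t$. Taking $Y$ as the target shows that convergence to a stable equilibrium in a given region is undecidable as well.

The Markov approximation does not see this behavior. For stationary $g$, it adds independent Gaussian noise of fixed covariance to the bounded map $\pi$. The resulting chain satisfies Doeblin's condition, so it has the same limiting distribution from every $x_w$.

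### 4.3 Arbitrary Standard GP Models

Next, we remove the assumptions that the mean is $f_0$, that the variance is small and that $D\ge2$. The machine is now part of the policy's description, and the undecidable gap in probability depends on the GP.

**Theorem 11** *Let $D\ge1$ and let $f$ be any standard GP. There are rational numbers $0<a<b<1$, a rational initial state $x$, and a computable family of policies for which no $(a,b)$-certifier exists. The policies have a common Lipschitz constant, are smooth away from the origin, and can be evaluated to $m$ digits in time polynomial in $m$ and the input length.*

*If $f$ is conditioned on $\nabla_xf(0,u_*)=0$ for a suitable $u_*$, the policies can be chosen continuously differentiable.*

**Proof** Take $\alpha$ from Lemma 1. Use $\kappa=1$, or $\kappa=1/2$ for the last statement. Choose $\varepsilon$ small enough for Theorem 6 and such that $K_*\varepsilon\le s/8$. Let $\mathcal G$ be the event that $f$ is admissible. By Lemma 1, $c:=P(\mathcal G)>0$.

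Let $\pi_\infty$ be the policy of a program that satisfies (13) and has $\omega_j=sz$ on $Z$ for all $j\ge1$. For $n\ge1$, define $\pi_n$ by changing only $\omega_n$, so that it equals $y$ on $Z$ and still satisfies (13). Three fixed maps suffice for all these programs, so the policies have a common Lipschitz constant. Put $x=sz$, and let $F_n$ be the event that the trajectory from $x$ under $\pi_n$ leaves $Q$.

On $\mathcal G$, Theorem 6 shows that $\pi_\infty$ takes each state in $s^jZ$, $j\ge1$, to a state in $s^{j+1}Z$ without leaving $Q$. Hence $\mathcal G$ and $F_\infty$ are disjoint. Under $\pi_n$, the trajectory reaches $s^nZ$ and then $s^nY$. By Lemma 7, $\mathcal G\subseteq F_n$ for every finite $n$.

We also need to control plants outside $\mathcal G$. The policies $\pi_n$ and $\pi_\infty$ differ only on $s^n\mathcal A$. On $F_\infty$, the trajectory under $\pi_\infty$ visits finitely many points before it leaves $Q$. These points avoid $s^n\mathcal A$ for all large $n$, so the same trajectory leaves $Q$ under $\pi_n$. By dominated convergence, there is an $n_0\ge1$ with $P(F_\infty\setminus F_n)\le c/2$ for $n\ge n_0$. Consequently,

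$$S(\pi_n,x)\le S(\pi_\infty,x)-c/2\qquad\text{for }n_0\le n<\infty.$$

Choose rational numbers $a<b$ strictly between $S(\pi_\infty,x)-c/2$ and $S(\pi_\infty,x)$.

To a Turing machine with running time $T\in\mathbb N\cup\{\infty\}$ on the empty input, assign the policy $\pi_{n_0+T}$. Evaluating (4) to $m$ digits requires $O(m)$ terms, and these are determined by running the machine for $O(m)$ steps. A polynomial-time evaluation program can therefore be computed from the machine. An $(a,b)$-certifier would accept exactly the machines that do not halt, which is impossible. ■

### 4.4 Smooth Controllers

Truncating the series (4) gives a $C^\infty$ policy with finitely many levels. With $n$ levels, the closed loop still stores on the order of $n$ bits reliably, while the model uncertainty stays fixed.

**Theorem 12** *Let $D\ge2$, let $g$ be a centered standard GP, and let $\delta\in(0,1/2)$. Let $f=f_0+\sigma g$ for a sufficiently small fixed $\sigma>0$. For $C^\infty$ policies given as finite sums of the form (4) and rational initial states, distinguishing $S\le\delta$ from $S\ge1-\delta$ is PSPACE-hard.*

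**Proof** Fix a two-stack machine that decides a PSPACE-complete language in polynomial space, with an accepting and a rejecting final state. For an input $w$, choose $n\ge1$ polynomial in $|w|$ such that the stacks have length at most $n$ and the machine stops within $2^n$ steps. Take $\kappa=8$ and choose $\varepsilon$ as in the proof of Theorem 8. This choice does not depend on $w$.

Truncate (4) after the term $j=n$, and truncate the $\Pi_j$ accordingly. The identities (12) still hold for $j<n$, so Theorem 6 and Lemma 7 hold for levels up to $n$. Impose (13) for $j\le n$. Define $\omega_n$ on the boxes by

- $\omega_n=\tau$ on boxes of non-final states,
- $\omega_n=y$ on boxes of the accepting state,
- $\omega_n=z_m$ on boxes of the rejecting state $m$.

Start at $s^n$ times the point representing the initial configuration with defect zero. This instance can be written down in polynomial time.

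Let $f\in\mathcal F_\varepsilon$. The simulation now takes place entirely at level $n$. By Theorem 6 and (2), its total defect is at most

$$2^n\cdot4^n\cdot K_*\varepsilon\,8^{-n}/\rho\le1/30.$$

If the machine accepts, the state leaves $Q$ by Lemma 7. If it rejects, every further step at level $n$ ends within $K_*\varepsilon\le\rho/30$ of $z_m$, and hence in a rejecting box. The state then stays in $Q$ forever. Finally, $P\{f\in\mathcal F_\varepsilon\}\ge1-\delta$ for small $\sigma$. ■

## 5. Conclusion

We close with a summary of the results and a discussion of their scope.

### 5.1 Summary of Contributions

We studied noise-free closed loops with as many inputs as states, whose dynamics are drawn once from a GP. A static controller built from nested cycles cancels every sufficiently small $C^{1,\alpha}$ error of the plant $f_0(x,u)=u$ to arbitrary precision. In dimension at least two, it simulates any Turing machine on a compact set for all such errors at once.

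As a result, the infinite-horizon success probability of Lipschitz policies cannot be computed for any standard GP model. For small uncertainty around $f_0$ and $D\ge2$, one fixed Hölder policy has an undecidable stability region, and the problem is PSPACE-hard for smooth policies. The Markov approximation thus replaces an undecidable problem by a different, tractable one.

### 5.2 Discussion and Next Steps

These are worst-case results. They leave sufficient conditions for stability intact, and they do not suggest that learned policies typically resemble ours. The construction also requires exact state measurements and the absence of process noise.

Three questions remain open. First, undecidability for continuously differentiable policies uses an exact gradient observation. Without it, we have shown only PSPACE-hardness. Second, we use $D$ inputs, and systems with fewer inputs would require a different cancellation cycle. Third, our controllers have finer structure than the model error that they cancel. It would be valuable to know whether the success probability is computable when both the policy and the GP samples are analytic.
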